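# Reachable Volume Determines the Minimax Rate of Sequential Data Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

Cao, Chen, Han and Xu recently analyzed a diffusion model that generates a time series one coordinate at a time. For $\beta$-Hölder conditional densities with sub-Gaussian tails around a linear function of the history, they bound the one-step total variation error by $\tilde O(n^{-\beta/(4(d+\beta))})$, where $d$ is the window length. The constant depends on time in an unspecified way.

We determine how far this guarantee can be improved, jointly in the sample size and the horizon, up to constant factors. The minimax error at time $h$ is $\min\{1,(V_h/n)^{\beta/(2\beta+d)}\}$, where $V_h$ is the volume reachable by the linear recursion under bounded inputs. For the whole path, $V_h$ is replaced by an explicit Orlicz quasi-norm of the sequence of volumes. The result holds for arbitrary bounded time-varying coefficients. Even for Markov data, unit roots cost an exact power of the horizon, and explosive roots cost an exponential whose base is the Mahler measure of the characteristic polynomial. The lower bound rests on a single smooth Markov chain that fills the reachable set at all times simultaneously.

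## 1 Introduction

A sequential generator learns the law of the next observation given a window of past ones. Cao, Chen, Han and Xu [1] implement each step by a conditional diffusion. Their Corollary 4.14 bounds the one-step error from $n$ trajectories by $\tilde O(n^{-\beta/(4(d+\beta))})$ plus a truncation error, and their Corollary 4.15 sums this over the horizon $H$. Since the exponent involves only the window length, they conclude that decaying dependence keeps long horizons tractable.

Their model has a distinctive feature. The history $z$ is unbounded, and the next value need only be sub-Gaussian around a linear function $v^\top z$. This admits price levels and seasonally integrated series. It also lets the history spread out, an effect that their time-dependent constants absorb. We therefore ask:

> *How many trajectories does sequential generation require when the data themselves determine how far the history spreads?*

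**Our work and contributions.** We answer this question in three parts.

**(i) Exact rates.** Theorem 4.1 gives matching bounds, with no logarithmic gap, for the one-step and path errors. Its constants are uniform in the horizon and in the coefficient sequence. The one-step rate is horizon-free exactly when the recursion maps bounded inputs to bounded outputs. The sampler of [1] attains both rates when supplied with suitable scores.

**(ii) A classification by characteristic roots.** For constant coefficients, let the roots $\lambda$ have multiplicities $m_\lambda$, and set
$$M=\prod_\lambda\max(1,|\lambda|)^{m_\lambda},\qquad \gamma=\sum_{|\lambda|=1}\frac{m_\lambda(m_\lambda+1)}2 .$$
The number of trajectories needed for a small error $\varepsilon$ is of order $\varepsilon^{-2-d/\beta}$ times the following factor.

| Largest root modulus | One step, at time $h$ | Whole path |
|---|---|---|
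| $<1$ | $1$ | $(H\sqrt{\log H})^{1+d/\beta}$ |
| $=1$ | $h^\gamma$ | $H^\gamma(H\sqrt{\log H})^{1+d/\beta}$ |
| $>1$ | $h^\gamma M^h$ | $H^\gamma M^H$ |

If the innovations are martingale differences, $\gamma$ drops to $\sum_{|\lambda|=1}m_\lambda^2/2$.

**(iii) A chain that fills the reachable set.** The path lower bound needs one process that is maximally spread at every time, although the best inputs for different times may conflict. We construct it from an interval decomposition of Minkowski sums whose overlap does not grow with $H$.

**Related literature.** For covariates on a fixed scale, the exponent $\beta/(2\beta+d)$ is classical; see [4, 5] for conditional densities and [2, 3] for conditional diffusions under additional assumptions on the density. Our contribution is the dependence on time, horizon and dynamics. Results for graphical models [6, 7] identify the exponent of $n$, but not the sharp dependence on the number of coordinates. Horizon dependence in joint KL divergence is studied in [8] for finite classes.

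The closest work on unstable dynamics is [9]. It shows that, given enough trajectories, linear regression attains the i.i.d. rate without stability. Our results show that this fails for nonparametric generation. The volume computation in Section 4.4 is related to integrator reach sets [10] and to the normalizations for unstable autoregressions in [11]. The number $\log M$ is also the critical rate in data-rate theorems [12].

We use progressive mixtures [13], Markovian projection [16] and Assouad's method [17]. That small densities can be estimated with smaller absolute error is known from [14]. Lemma 3.2 extends Hellinger subadditivity [15].

**Notations.** We write $\varphi$ for the standard normal density and $\mathbb B$ for the Euclidean unit ball. With $r=\lceil\beta\rceil-1$, the $\beta$-Hölder norm is the maximum of the sup norms of derivatives of order at most $r$ and the $(\beta-r)$-Hölder seminorms of those of order $r$. Unless stated otherwise, constants in $\lesssim$ and $\asymp$ depend only on the parameters $p,\beta,\bar v,B,C_1,C_2$ below.

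## 2 Problem Setup

Fix $p\ge1$ and $H>p$. Put
$$d=p+1,\qquad a=\frac{\beta}{2\beta+d},\qquad q=\frac{\beta}{\beta+d},\qquad\text{so that}\quad \frac1a=1+\frac1q .$$
For a series $(X^1,\dots,X^H)$, let $Z_h=(X^{h-1},\dots,X^{h-p})$, with $X^j=0$ for $j\le0$. Fix $v=(v_1,\dots,v_H)$ with $v_h\in\mathbb R^p$ and $\|v_h\|\le\bar v$.

**Assumption 2.1.** For every $h$, the conditional density of $X^h$ given $Z_h=z$ has a version $\phi_h(z,x)$ whose $\beta$-Hölder norm on $\mathbb R^d$ is at most $B$, and
$$\phi_h(z,x)\le C_1\exp\big(-C_2(x-v_h^\top z)^2/2\big).$$

These are Assumptions 4.2 and 4.5 of [1] for the window $d_{\rm trunc}=d$, with constants uniform in time. For an order-$p$ Markov chain they hold for all longer windows too, and hence for every window when $p=1$. We impose nothing on shorter windows, which the analysis of [1] at length $d$ does not use.

Define the innovation $Y_h=X^h-v_h^\top Z_h$. Its kernel $f_h(z,y)=\phi_h(z,y+v_h^\top z)$ has Hölder norm comparable to that of $\phi_h$. Let $\mathcal P_1(v)$ be the class of order-$p$ Markov laws satisfying Assumption 2.1. Let $\mathcal P_2(v)$ be the subclass with $\mathbb E[Y_h\mid Z_h]=0$. As in [1], the kernels may vary with $h$.

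Given $n$ independent trajectories from $\mu$, and writing $\pi_h$ for the law of $Z_h$, the minimax risks are
$$r_{n,h}=\inf_{\hat\phi}\sup_{\mu\in\mathcal P_s(v)}\mathbb E\int{\rm TV}\big(\phi_h(z,\cdot),\hat\phi(z,\cdot)\big)\,\pi_h(dz),\qquad
R_{n,H}=\inf_{\hat\mu}\sup_{\mu\in\mathcal P_s(v)}\mathbb E\,{\rm TV}(\mu,\hat\mu).$$
We usually suppress the index $s\in\{1,2\}$.

**Reachable volume.** Let $A_h$ be the companion matrix of $v_h$, so that $Z_{h+1}=A_hZ_h+e_1Y_h$. Then
$$Z_h=\sum_{j<h}g_{h,j}Y_j,\qquad g_{h,j}=A_{h-1}\cdots A_{j+1}e_1 .$$
Let $G_h$ have columns $g_{h,j}$, $j<h$. For $h>p$, define the $\ell^s$ norm of its maximal minors,
$$V_h=\Big(\sum_{|S|=p}|\det G_{h,S}|^s\Big)^{1/s},$$
and set $V_h=1$ for $h\le p$. The reachable set is $K_h=G_h[-1,1]^{h-1}$ if $s=1$, and $K_h=G_h\mathbb B$ if $s=2$. Its support function is $\ell\mapsto\|G_h^\top\ell\|_s$. The zonotope volume formula [20] and the Cauchy–Binet formula show, respectively, that ${\rm vol}(K_h)$ is a fixed multiple of $V_h$ for $h>p$.

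The last $p$ columns of $G_h$, in reverse order, form a unit triangular matrix with bounded entries. Hence $V_{p+1}=1$, and for $h>p$,
$$V_h\ge1,\qquad G_hG_h^\top\succeq cI,\qquad K_h\supset c\,\mathbb B. \tag{1}$$

Let $\Psi(\tau)=\tau\sqrt{\log(e/\tau)}$ on $(0,1]$. It is increasing and satisfies
$$\sigma\Psi(\tau)\le\Psi(\sigma\tau)\le\Psi(\sigma)\Psi(\tau),\qquad \sigma,\tau\in(0,1]. \tag{2}$$
The *path volume* $\Lambda$ is the unique number $\Lambda\ge\max_hV_h$ with
$$\sum_{h=p+1}^H\Psi\big((V_h/\Lambda)^q\big)=1. \tag{3}$$

## 3 Algorithm design and error propagation

We measure error by a divergence that discounts regions where the density is below a level $\rho(y)>0$:
$$\Delta_\rho(f,g)=\int\frac{(f-g)^2}{f+g+\rho}\,dy\;\asymp\;\big\|\sqrt{f+\rho}-\sqrt{g+\rho}\big\|_2^2. \tag{4}$$
For $j\in\mathbb Z$, let $I_j=[j,j+1)$ and $\bar f_j=\sup_{y\in I_j}C_1e^{-C_2y^2/2}$.

**Lemma 3.1 (One box).** Let $\pi$ be any law on a unit cube $Q\subset\mathbb R^p$, and let $f$ be an innovation kernel allowed by Assumption 2.1. Fix $j$ and $\tau\in(0,1]$. From $N\ge0$ independent pairs $Z\sim\pi$, $Y\sim f(Z,\cdot)$, one can construct $g$, the restriction of an allowed kernel to $Q\times I_j$, such that
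$$\mathbb E\int_Q\int_{I_j}\frac{(f-g)^2}{f+g+\tau}\,dy\,\pi(dz)\lesssim\tau^{2a-1}(N+1)^{-2a}.$$

*Proof.* Keep each response with probability $1/4$. Replace it by a uniform point of $I_j$ with probability $\tau/4$, and by a symbol $*$ otherwise. Also record responses outside $I_j$ as $*$. The new conditional law $P_f$ has density $(f+\tau)/4$ on $I_j$ and mass at least $1/2$ at $*$. Thus $\|f-f'\|_\infty\le\delta$ implies
$${\rm KL}(P_f\|P_{f'})\le\chi^2(P_f\|P_{f'})\le\delta^2/\tau .$$

The allowed restrictions form a convex set. For $\delta\le1$, it has a sup-norm $\delta$-net $\mathcal N$ with $\log|\mathcal N|\lesssim\delta^{-d/\beta}$ [19]. Let $g^{(i)}$ be the posterior mean after $i$ observations under the uniform prior on $\mathcal N$. Apply the KL chain rule to $N+1$ observations, and bound the mixture likelihood below by the term of the net point nearest to $f$. This gives
$$\sum_{i=0}^N\mathbb E\int{\rm KL}(P_f\|P_{g^{(i)}})\,d\pi\le\log|\mathcal N|+(N+1)\delta^2/\tau .$$
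Take $g$ to be the average of the $g^{(i)}$ and $\delta=(\tau/(N+1))^a$. By convexity, the KL risk of $P_g$ has the stated order. Since KL dominates the squared Hellinger distance, (4) finishes the proof. ∎

**Algorithm 1 (Kernel estimation at levels $\tau_1,\dots,\tau_H\in(0,1]$).**

1. For each time $h$, lattice unit cube $Q$ and integer $j$, apply Lemma 3.1 at level $\min(\tau_h,\bar f_j)$ to the training pairs $(Z_h,Y_h)$ with $Z_h\in Q$. Glue the results into $g_h$.
2. Let $m_h(z)=\int g_h(z,y)\,dy$. Set $\hat f_h=g_h/m_h$ where $m_h\ge1/2$, and $\hat f_h=\varphi$ elsewhere.
3. Return $\hat\phi_h(z,x)=\hat f_h(z,x-v_h^\top z)$ and the resulting path law $\hat\mu$.

The next inequality replaces the summation of one-step errors.

**Lemma 3.2 (Error propagation).** Let $\mu,\mu'$ have innovation kernels $f_h,f_h'$, and let $\rho_h>0$ be integrable. Put
$$D=\sum_h\int\Delta_{\rho_h}\big(f_h(z,\cdot),f_h'(z,\cdot)\big)\pi_h(dz),\qquad m=\sum_h\int\rho_h\,dy,$$
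where $\pi_h$ is taken under $\mu$. Then ${\rm TV}(\mu,\mu')\le C\sqrt{(1+m)D}$ for a universal $C$.

*Proof.* Call $(z,y)$ good at time $h$ if $f_h\ge\rho_h$ and $|f_h'-f_h|\le f_h/2$, and bad otherwise. Define
$$S=\sum_h\iint_{\rm good}\frac{(f_h-f_h')^2}{f_h}\,dy\,d\pi_h,\qquad R=\sum_h\iint_{\rm bad}|f_h-f_h'|\,dy\,d\pi_h .$$
At good points $f_h+f_h'+\rho_h\le4f_h$, so $S\le4D$. At bad points $f_h+f_h'+\rho_h\le5|f_h-f_h'|+3\rho_h$. Writing $\delta$ for the integrand in (4), this gives $|f_h-f_h'|\le5\delta+\sqrt{3\rho_h\delta}$. Hence $R\le5D+\sqrt{3mD}$.

Let $w_h=(f_h'/f_h)(Z_h,Y_h)-1$. We use $(1-xy)_+\le(-\log x)_++(1-y)$ for $x>0$ and $y\in[0,1]$, and $\log(1+w)\ge w-w^2$ for $|w|\le1/2$. They yield
$$\Big(1-\prod_h(1+w_h)\Big)_+\le\Big|\sum_{\rm good}w_h\Big|+\sum_{\rm good}w_h^2+\sum_{\rm bad}|w_h| .$$
The left side has $\mu$-expectation ${\rm TV}(\mu,\mu')$. Given the past, $w_h1_{\rm good}$ has mean $-\int_{\rm bad}(f_h'-f_h)\,dy$. After centering, these terms sum to a martingale with second moment at most $S$. Therefore ${\rm TV}(\mu,\mu')\le\sqrt S+S+2R$. This proves the claim for $D\le1$, and the other case is trivial. ∎

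**Proposition 3.3 (Diffusion sampler).** Let $\hat s^h(t,\cdot,z)$ be the score of $\hat\phi_h(z,\cdot)$ after Ornstein–Uhlenbeck noising for time $t$. For every $\varepsilon>0$ there are deterministic $t_0,T$ such that the sampler [1, Algorithm 1], run with these scores, has one-step and path losses within $\varepsilon$ of those of Algorithm 1.

The score $\hat s^h$ uses only training coordinates up to time $h$, as the adaptiveness result of [1] requires. Our estimator is not computationally efficient, and we do not claim that the ReLU score-matching estimator of [1] has the same rate.

*Proof.* Let $P_t$ be the Ornstein–Uhlenbeck semigroup on densities, and write $\hat\phi=\hat\phi_h(z,\cdot)$. By time reversal and data processing, the sampler's kernel is within ${\rm TV}(\hat\phi P_T,\varphi)+{\rm TV}(\hat\phi P_{t_0},\hat\phi)$ of $\hat\phi$.

The densities $\hat f_h(z,\cdot)$ are uniformly Hölder on each $I_j$ and share a Gaussian envelope, so they lie in a fixed compact subset of $L^1$. Both terms therefore vanish as $T\to\infty$ and $t_0\to0$, uniformly over the data and over bounded $z$. For fixed $H$, the envelope also makes the $Z_h$ uniformly tight under $\mu$ and $\hat\mu$. The chain rule for total variation completes the proof. ∎

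## 4 Distribution Estimation Theory

**Theorem 4.1 (Minimax rates).** Suppose $B$ and $C_1$ exceed a constant depending only on $p,\beta,\bar v,C_2$. For $s\in\{1,2\}$, all $n\ge1$, all $p<h\le H$ and all coefficient sequences $v$,
$$r_{n,h}\asymp\min\Big\{1,\Big(\frac{V_h}n\Big)^{\frac\beta{2\beta+d}}\Big\},\qquad R_{n,H}\asymp\min\Big\{1,\Big(\frac{\Lambda}n\Big)^{\frac\beta{2\beta+d}}\Big\}.$$
The constants do not depend on $n,h,H$ or $v$. Algorithm 1 attains the upper bounds.

The lower bounds hold for every generator, with $v$ known and with zero truncation error. Proposition A.1 shows that the path rate is also attainable when $v$ is unknown. We prove the upper bounds in Section 4.1 and the lower bounds in Sections 4.2 and 4.3.

### 4.1 Upper Bound

We first bound the effective number of cubes that the history visits.

**Lemma 4.2.** For $\mu\in\mathcal P_s(v)$, the sum over lattice unit cubes satisfies $\sum_Q\pi_h(Q)^{1-2a}\lesssim V_h^{2a}$.

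*Proof.* Each moment of the $Y_j$ is uniformly bounded. Minkowski's inequality for $s=1$, and Burkholder's for $s=2$, give
$$\|\ell^\top Z_h\|_{L^r}\le C_r\|G_h^\top\ell\|_s,\qquad r\ge2 .$$
For $h>p$, John's theorem provides a matrix $\mathbf S$ with $K_h\subset\mathbf S\mathbb B\subset\sqrt p\,K_h$. Then $|\det\mathbf S|\asymp V_h$, each moment of $\mathbf S^{-1}Z_h$ is bounded, and $\|\mathbf S^{-1}\|\lesssim1$ by (1). For $h\le p$ the same holds with $\mathbf S=I$.

The weight $w(z)=(1+\|\mathbf S^{-1}z\|)^{p+1}$ varies by a bounded factor on each unit cube. Its values $w_Q$ at the centers thus satisfy $\sum_Qw_Q^{-1}\lesssim\int w^{-1}\lesssim V_h$. By Hölder's inequality,
$$\sum_Q\pi_h(Q)^{1-2a}\le\Big(\sum_Q\pi_h(Q)w_Q^{2a/(1-2a)}\Big)^{1-2a}\Big(\sum_Qw_Q^{-1}\Big)^{2a}\lesssim V_h^{2a}.\qquad∎$$

*Proof of the upper bounds in Theorem 4.1.* The number $N$ of training histories in $Q$ is binomial, so $\mathbb E(N+1)^{-2a}\le(n\pi_h(Q))^{-2a}$. With $\tau=\min(\tau_h,\bar f_j)$, Lemmas 3.1 and 4.2 give
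$$\mathbb E\iint_{y\in I_j}\frac{(f_h-g_h)^2}{f_h+g_h+\tau}\,dy\,d\pi_h\lesssim\tau^{2a-1}(V_h/n)^{2a}. \tag{5}$$

Let $\vartheta_j=\min\{1,(\bar f_j/\tau_h)^a\}$, and set $\rho_h=\tau_h\vartheta_j$ on $I_j$. The Gaussian decay of $\bar f_j$ implies $\sum_j\vartheta_j\lesssim\sqrt{\log(e/\tau_h)}$, so $\int\rho_h\lesssim\Psi(\tau_h)$.

If $\bar f_j\ge\tau_h$, then $\rho_h=\tau$ on $I_j$. Otherwise $f_h,g_h\le\bar f_j=\tau$ there, and replacing $\tau$ by $\rho_h$ on the left of (5) costs a factor of at most $3\bar f_j/\rho_h$. In both cases $I_j$ contributes $O(\vartheta_j\tau_h^{2a-1}(V_h/n)^{2a})$. Summing over $j$,
$$\mathbb E\int\Delta_{\rho_h}(f_h,g_h)\,d\pi_h\lesssim\Psi(\tau_h)\,\tau_h^{2a-2}(V_h/n)^{2a}. \tag{6}$$

Normalization preserves this bound. Indeed, $\int(f_h+g_h+\rho_h)\,dy\lesssim1$, so for each $z$,
$$\big\|\sqrt{g_h+\rho_h}-\sqrt{\hat f_h+\rho_h}\big\|_2\le\big\|\sqrt{g_h}-\sqrt{\hat f_h}\big\|_2\le4|m_h-1|\le4\|f_h-g_h\|_1\lesssim\Delta_{\rho_h}(f_h,g_h)^{1/2}.$$
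By (4) and the triangle inequality, (6) holds with $\hat f_h$ in place of $g_h$.

For the one-step bound, take $\tau_h=1$ and apply Cauchy–Schwarz. For the path bound, take $\tau_h=(V_h/\Lambda)^q$. The right side of (6) becomes $\Psi(\tau_h)(\Lambda/n)^{2a}$, and $\sum_{h=1}^H\Psi(\tau_h)\le p+1$. Lemma 3.2 and Jensen's inequality give the result. ∎

**Corollary 4.3 (Non-Markov data).** Let $\mu$ satisfy the conditions defining $\mathcal P_s(v)$ except the Markov property. Suppose its truncation error, in the sense of [1, Assumption 4.1], is at most $u(d)$. Then the two upper bounds hold with additional terms $u(d)$ and $Hu(d)$.

*Proof.* Let $\mu'$ be the Markov law with the same kernels $\phi_h$. By induction, $(Z_h,Y_h)$ has the same law under $\mu$ and $\mu'$. Since $\hat f_h$ uses only these pairs, (6) is unchanged, and the proof above bounds the error relative to $\mu'$. Add the truncation error, using the chain rule for the path. ∎

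### 4.2 Filling the Reachable Set

For vectors $b_1,\dots,b_N$, write $K(I)=\sum_{j\in I}[-1,1]b_j$. A dyadic decomposition represents every prefix by intervals of overlap $O(\log N)$. The following lemma removes the logarithm.

**Lemma 4.4 (Interval decomposition).** Let $b_1,\dots,b_N$ lie in a $k$-dimensional real vector space. There is a family $\mathcal I$ of integer intervals such that:

1. every index belongs to at most $k$ members of $\mathcal I$;
2. for each $t\le N$, there are at most $k$ members $I_i\subset[1,t]$ with $K([1,t])\subset c_k\sum_iK(I_i)$.

The constant $c_k\ge1$ depends only on $k$.

*Proof.* We use induction on $k$, the case $k=0$ being trivial. Set $r_0=0$. Given $r_e$, put $E_e=K([1,r_e])$, and let $r_{e+1}$ be the least $r\in(r_e,N]$ with $K((r_e,r])\supset E_e$. Add $(r_e,r_{e+1}]$ to $\mathcal I$. If there is no such $r$, set $r_{e+1}=N+1$, add nothing, and stop. The added intervals are disjoint, $r_1=1$, and
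$$E_e\subset2K((r_{e-1},r_e])\qquad\text{whenever }1\le r_e\le N. \tag{7}$$

Consider a nonempty gap $J=(r_e,r_{e+1})$. By minimality, $K(J)\not\supset E_e$. Separation gives $x\in E_e$ and a linear functional $\ell$ with
$$\sum_{j\in J}|\ell(b_j)|<\ell(x)=1 .$$
The vectors $b_j'=b_j-\ell(b_j)x$ lie in $\ker\ell$, which has dimension $k-1$. For every $I\subset J$, their Minkowski sums satisfy
$$K(I)\subset K'(I)+E_e,\qquad K'(I)\subset K(I)+E_e .$$
Apply the inductive hypothesis to $(b_j')_{j\in J}$ in each gap, and add the resulting intervals to $\mathcal I$. Property 1 follows.

For $r_e\le t<r_{e+1}$, there are at most $k-1$ of these intervals, all contained in $(r_e,t]$, with
$$K([1,t])\subset2E_e+c_{k-1}\sum_iK'(I_i)\subset\big(2+(k-1)c_{k-1}\big)E_e+c_{k-1}\sum_iK(I_i).$$
Now (7) gives property 2. ∎

**Proposition 4.5 (A maximally spread chain).** There are innovation kernels $k_h$ such that:

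1. $k_h(z,y)\le e^{-y^2/4}$;
2. each derivative of $k_h$ is bounded by a constant depending only on its order, $p$ and $\bar v$;
3. under these kernels, $Z_h$ has density at most $C_*/V_h$ for every $p<h\le H$, where $C_*$ depends only on $p$.

For $s=2$, one can take $k_h(z,y)=\varphi(y)$.

For $s=1$, we first steer the process with hidden random inputs and then replace it by a Markov chain with the same window marginals. Log-concavity keeps the new kernels smooth, however large the reachable set is.

*Proof.* For $s=2$, $Z_h$ is Gaussian with covariance determinant $V_h^2$. Now let $s=1$.

**Choosing the inputs.** Write $K_h(I)=\sum_{j\in I}[-1,1]g_{h,j}$. If all $A_j$ are invertible, then $g_{h,j}=A_{h-1}\cdots A_1b_j$ with $b_j=(A_j\cdots A_1)^{-1}e_1$. Apply Lemma 4.4 to the indices $p<j<H$. We obtain one family $\mathcal I$ of overlap at most $p$ such that, for every $h>p$,
$$K_h((p,h))\subset c_p\sum_{I\in\mathcal I_h}K_h(I), \tag{8}$$
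where $\mathcal I_h\subset\mathcal I$ consists of at most $p$ subintervals of $(p,h)$. For singular $A_j$, use $A_j+\epsilon\,{\rm Id}$, and let $\epsilon\to0$ along a sequence on which the finitely many choices of intervals are constant.

For $I\in\mathcal I$ with right endpoint $t$, choose among the points of $K_{t+1}(I)$ a basis of its span with maximal absolute determinant. Pad it with zeros to $p$ vectors. These have the form $w^{I,i}_{t+1}$, where
$$w^{I,i}_h=\sum_{j\in I}u^{I,i}_jg_{h,j},\qquad |u_j^{I,i}|\le1 .$$
Cramer's rule gives
$$K_h(I)\subset\sum_{i=1}^p[-1,1]w_h^{I,i} \tag{9}$$
at $h=t+1$. Applying $A_{h-1}\cdots A_{t+1}$ extends (9) to all $h>t$.

Let $\theta_{I,i}$ be uniform on $[-1,1]$ and $\xi_j$ be standard normal, all independent. Define
$$u_j=p^{-2}\sum_{I\ni j}\sum_{i=1}^p\theta_{I,i}u_j^{I,i},\qquad\tilde Y_j=u_j+\xi_j,\qquad\tilde Z_h=\sum_{j<h}g_{h,j}\tilde Y_j .$$
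Bounded overlap gives $|u_j|\le1$, and $u_j=0$ for $j\le p$.

**Bounding the density.** By (8) and (9), $K_h$ lies in $c_p$ times the zonotope generated by $g_{h,1},\dots,g_{h,p}$ and the $w_h^{I,i}$ with $I\in\mathcal I_h$. There are at most $p^2+p$ generators. By the volume formula, some $p$ of them have determinant at least $cV_h$ in absolute value. Their coefficients in $\tilde Z_h$ are distinct variables among the $\xi_j$ and $p^{-2}\theta_{I,i}$, which have bounded densities. Conditioning on all the other variables shows that $\tilde Z_h$ has density at most $C_*/V_h$.

**Passing to a Markov chain.** Let
$$k_h(z,y)=\mathbb E[\varphi(y-u_h)\mid\tilde Z_h=z],$$
with $k_h=\varphi$ for $h\le p$. This is the conditional density of $\tilde Y_h$ given $\tilde Z_h$. By induction, the chain with these kernels satisfies $(Z_h,Y_h)\overset d=(\tilde Z_h,\tilde Y_h)$. This proves property 3. Property 1 follows from $(y-u_h)^2\ge y^2/2-1$.

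**Smoothness.** Fix $h>p$. Then $\tilde Z_h$ is the sum of $U=\sum_{j<h}g_{h,j}u_j$ and an independent Gaussian with covariance $\Sigma=G_hG_h^\top$. Since $U$ is linear in $\theta$, the density $\varrho$ of $\tilde Z_h$ is a marginal of a log-concave density. It is therefore log-concave [21].

Let $\mathbb E_z$ denote conditioning on $\tilde Z_h=z$, and let $W=\Sigma^{-1}(U-z)$. Expanding the Gaussian density gives
$$\frac{\varrho(z+\zeta)}{\varrho(z)}=e^{-\zeta^\top\Sigma^{-1}\zeta/2}\,\mathbb E_ze^{\zeta^\top W},\qquad\nabla\log\varrho(z)=\mathbb E_zW .$$
Put $\bar W=W-\mathbb E_zW$. The tangent inequality for $\log\varrho$, together with (1), yields
$$\mathbb E_ze^{\zeta^\top\bar W}\le e^{\zeta^\top\Sigma^{-1}\zeta/2}\le e^{C\|\zeta\|^2}.$$
Thus each conditional moment of $\bar W$ is bounded, uniformly in $z$ and $h$. By Bayes' formula,
$$k_h(z+\zeta,y)=\frac{\mathbb E_z\big[\varphi(y-u_h)e^{\zeta^\top\bar W}\big]}{\mathbb E_z\,e^{\zeta^\top\bar W}} .$$
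Every derivative at $\zeta=0$ is a fixed polynomial in the bounded quantities $\mathbb E_z\bar W^\alpha$ and $\mathbb E_z[\varphi^{(r)}(y-u_h)\bar W^\alpha]$. This proves property 2. ∎

### 4.3 Lower Bound

We add rare large innovations to the spread chain and hide independent signs in their density. Splitting paths by their first rare innovation makes the loss additive over the signs.

*Proof of the lower bounds in Theorem 4.1.* Rescaling the series preserves $v$ and both losses, and changes $B,C_1$ by constant factors. We may therefore assume $C_2=1/32$.

For the path risk, let $\mathcal T=\{p+1,\dots,H\}$. For the one-step risk at time $h_0$, let $\mathcal T=\{h_0\}$ and read $V_{h_0}$ for $\Lambda$ below. In both cases $\tau_h=(V_h/\Lambda)^q$ satisfies $\sum_{h\in\mathcal T}\Psi(\tau_h)=1$. At times outside $\mathcal T$ we use the kernel $k_h$ and set $J_h=\varnothing$.

In the one-step case, combining a kernel estimate with the known kernels at the other times gives a path estimate with the same loss. So it suffices to bound the path loss in both cases.

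**The family.** Fix $c_0$ with $\Psi(c_0)=1/72$, and let $\kappa\in(0,1/2]$ be chosen later. For $h\in\mathcal T$, put
$$t_h=c_0\tau_h,\qquad L_h=2\sqrt{\log(e/t_h)},\qquad J_h=\{y:L_h\le|y|\le4L_h\},\qquad\delta_h=(\kappa t_h)^{1/\beta}.$$
Fix three smooth functions:

- an even $\eta:\mathbb R\to[0,1]$, supported in $1\le|y|\le4$ and equal to one on $[2,3]$;
- $\chi:\mathbb R^p\to[0,1]$, supported in $(0,1)^p$, with $\int\chi\ge1/2$;
- a nonzero $\psi:\mathbb R\to[-1,1]$, supported in $(0,1)$, with $\int\psi=\int y\psi=0$.

At time $h$, take finitely many cubes $Q$ from a grid of side $\delta_h$, to be specified below. Also take $\lfloor L_h/\delta_h\rfloor\ge L_h/(2\delta_h)$ disjoint intervals $I\subset[2L_h,3L_h]$ of length $\delta_h$. Let $\chi_Q,\psi_I$ be the copies of $\chi,\psi$ translated and dilated to these sets. For signs $\omega=(\omega_{h,Q,I})$, define
$$f_h^\omega(z,y)=\Big(1-t_hL_h\!\int\!\eta\Big)k_h(z,y)+t_h\eta(y/L_h)+\kappa t_h\sum_{Q,I}\omega_{h,Q,I}\,\chi_Q(z)\psi_I(y).$$

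Since $t_hL_h\int\eta\le12\Psi(c_0)<1$, this is a probability kernel. It is at least $t_h/2$ on the bumps, at most $3t_h$ on $J_h$, and at most $k_h$ off $J_h$. On $J_h$ we have $e^{-y^2/64}\ge t_h/e$, so $f_h^\omega\le9e^{-y^2/64}$ everywhere. The bumps have disjoint supports and height $\delta_h^\beta$, so the Hölder norm is bounded. For $s=2$ the kernel has mean zero. Thus the resulting law $\mu_\omega$ belongs to $\mathcal P_s(v)$.

**Before the first rare innovation.** Let $\mathcal A_h=\{Y_j\notin J_j\text{ for all }j<h\}$ and $\nu_h(\cdot)=\mu_\omega(\mathcal A_h,\,Z_h\in\cdot)$. This measure depends on neither the signs nor the grids. By Proposition 4.5, its density is at most $C_*/V_h$. By (2), its mass is at least
$$1-\sum_{j\in\mathcal T}3t_j|J_j|=1-36\sum_{j\in\mathcal T}\Psi(t_j)\ge\tfrac12 .$$
Averaging over translations of the grid gives one with $\sum_Q\int\chi_Q\,d\nu_h\ge1/4$. Retain finitely many cubes for which the sum is at least $1/5$.

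Let $\pi_h^\omega$ be the law of $Z_h$ under $\mu_\omega$, and let $\bar\pi_h$ be its average over uniform signs. Call $Q$ *light* if $\bar\pi_h(Q)\le10C_*\delta_h^p/V_h$. Every other cube has $\nu_h(Q)\le\bar\pi_h(Q)/10$. Consequently
$$\sum_{Q\ {\rm light}}\int\chi_Q\,d\nu_h\ge\frac1{10}. \tag{10}$$

**Testing one sign.** Let $\omega'$ be obtained from $\omega$ by flipping the sign with index $\iota=(h,Q,I)$. Only one kernel changes, so the chain rule and ${\rm KL}\le\chi^2$ give
$${\rm KL}(\mu_\omega^{\otimes n}\|\mu_{\omega'}^{\otimes n})\le8n\kappa^2t_h\delta_h\,\pi_h^\omega(Q).$$
If $Q$ is light, the average over $\omega$ is at most
$$80C_*\,\frac{n\kappa^{1/a}t_h^{1/q}}{V_h}\le80C_*\,\frac{n\kappa^{1/a}}\Lambda .$$
Choose $\kappa=c\min\{1,(\Lambda/n)^a\}$, with $c$ small enough that this is at most $1/2$. By Pinsker's inequality, the average total variation distance between the two sample laws is at most $1/2$.

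**Adding the errors.** The events
$$\mathcal E_\iota=\mathcal A_h\cap\{\chi_Q(Z_h)\psi_I(Y_h)>0\}$$
are pairwise disjoint, since on $\mathcal E_\iota$ the first rare innovation occurs at time $h$. Moreover,
$$\mu_\omega(\mathcal E_\iota)=c_\iota+\omega_\iota w_\iota,\qquad w_\iota=\kappa t_h\delta_h\|\psi_+\|_1\int\chi_Q\,d\nu_h,$$
where $c_\iota$ does not depend on $\omega$.

For any estimator $\hat\mu$, the expected absolute errors of $\hat\mu(\mathcal E_\iota)$ under $\omega$ and $\omega'$ sum to at least $2w_\iota\big(1-{\rm TV}(\mu_\omega^{\otimes n},\mu_{\omega'}^{\otimes n})\big)$. For light $Q$, the error averaged over $\omega$ is therefore at least $w_\iota/2$. Disjointness gives $2\,{\rm TV}(\hat\mu,\mu_\omega)\ge\sum_\iota|\hat\mu(\mathcal E_\iota)-\mu_\omega(\mathcal E_\iota)|$. Using (10) and (2),
$$\max_\omega\mathbb E_\omega{\rm TV}(\hat\mu,\mu_\omega)\ge\frac14\sum_{\iota:\,Q\ {\rm light}}w_\iota\gtrsim\kappa\sum_{h\in\mathcal T}t_hL_h\gtrsim\kappa\sum_{h\in\mathcal T}\Psi(\tau_h)=\kappa.\qquad∎$$

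### 4.4 Example: Autoregressive Dynamics

Suppose $v_h=(v^{(1)},\dots,v^{(p)})$ for all $h$. Let the polynomial $\lambda^p-v^{(1)}\lambda^{p-1}-\dots-v^{(p)}$ have roots $\lambda$ of multiplicity $m_\lambda$ and Mahler measure $M=\prod_\lambda\max(1,|\lambda|)^{m_\lambda}$. Put
$$\gamma_s=\sum_{|\lambda|=1}\Big(\frac{m_\lambda(m_\lambda-1)}2+\frac{m_\lambda}s\Big).$$

**Proposition 4.6 (Constant coefficients).** With constants that may depend on the coefficient vector,
$$V_h\asymp h^{\gamma_s}M^h,\qquad
\Lambda\asymp\begin{cases}H^{\gamma_s}(H\sqrt{\log H})^{1+d/\beta},&M=1,\\ H^{\gamma_s}M^H,&M>1.\end{cases}$$

The proof is in Appendix A. Together with Theorem 4.1, this gives the table in Section 1.

In the stable case, the path risk is of order $\min\{1,(H\sqrt{\log H})^{1-a}n^{-a}\}$. The horizon exponent $1-a$ lies strictly between $1/2$ and $1$, so summing even optimal one-step bounds loses a power of $H$.

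For Lipschitz kernels with one lag, a path error $\varepsilon$ requires order $H^3(\log H)^{3/2}\varepsilon^{-4}$ trajectories when $|v^{(1)}|<1$. When $v^{(1)}=1$, the factor $H^3$ becomes $H^{7/2}$ for martingales and $H^4$ in general. When $|v^{(1)}|>1$, the requirement is $|v^{(1)}|^H\varepsilon^{-4}$.

**Corollary 4.7 (Horizon-free rates).** Let $s=1$, and let $(v_h)_{h\ge1}$ be bounded. If $\sup_h\sum_{j<h}\|g_{h,j}\|<\infty$, then $\sup_{h>p}r_{n,h}\asymp n^{-a}$, with constants depending on this supremum. Otherwise $\sup_{h>p}r_{n,h}\ge c>0$ for every $n$.

*Proof.* By (1) and convexity, ${\rm diam}(K_h)\lesssim V_h\lesssim{\rm diam}(K_h)^p$. Also ${\rm diam}(K_h)\asymp\sum_{j<h}\|g_{h,j}\|$. Apply Theorem 4.1. ∎

Stability of each $v_h$ separately is not enough. For $v_h=((-1)^h,-1/2)$, every characteristic root has modulus $2^{-1/2}$. Yet $A_{h+1}A_h$ has the eigenvalue $-1-\sqrt3/2$, so the sample complexity grows exponentially in $h$.

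## A Omitted Proofs in Section 4

*Proof of Proposition 4.6.* Let $N=h-1$. Up to column order, $G_h=(A^ke_1)_{0\le k<N}$. By Cayley–Hamilton and the triangular structure noted before (1), its rows are a fixed basis of solutions of the linear recurrence, restricted to $0\le k<N$.

Another basis over $\mathbb C$ consists of $k^r\lambda^k$ for $0\le r<m_\lambda$, read as $1\{k=r\}$ when $\lambda=0$. Keep the rows with $|\lambda|<1$, and replace the others by
$$N^{-1/s}(k/N)^r\lambda^k\quad(|\lambda|=1),\qquad(k-N)^r\lambda^{k-N}\quad(|\lambda|>1).$$
Call the resulting matrix $F_s$, allowing also $s=\infty$. These replacements are triangular changes of basis. Each maximal minor of $G_h$ is therefore the corresponding minor of $F_s$ times a common factor of modulus $\asymp N^{\gamma_s}M^N$. It remains to show that the minors of $F_s$ have $\ell^s$ norm of order one.

Each row of $F_s$ has bounded $\ell^s$ norm. Expanding the determinants shows that the minors do too, for $s\in\{1,2,\infty\}$.

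For the reverse bound, $F_2F_2^*$ converges to a positive definite block-diagonal matrix. Its blocks are the Gram matrix of the stable sequences, the Gram matrix of the time-reversed explosive sequences, and a Hilbert matrix $(1/(r+r'+1))_{r,r'}$ for each unit root. Cross terms between distinct unit roots are $O(1/N)$ by summation by parts, and the other cross terms are $O(N^{-1/2})$. Thus
$$\det(F_1F_\infty^*)=\det(F_2F_2^*)\ge c$$
for large $N$. Cauchy–Binet gives the lower bound for $s=2$. It also gives it for $s=1$, since the minors of $F_\infty$ are bounded. The finitely many remaining $h$ are covered by (1).

For the path volume, let $V_*=\max_hV_h$ and $t=(V_*/\Lambda)^q$. If $M=1$, a fixed fraction of the times have $V_h\asymp V_*$. Then (2) and (3) give $H\Psi(t)\asymp1$, that is, $t\asymp1/(H\sqrt{\log H})$. If $M>1$, geometric growth gives
$$1\le\Psi(t)\sum_h\Psi\big((V_h/V_*)^q\big)\lesssim\Psi(t),$$
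so $t\asymp1$. Finally, $\Lambda=V_*t^{-1/q}$. ∎

**Proposition A.1 (Unknown coefficients).** One estimator, which does not depend on $v$, attains the path rate of Theorem 4.1 for every $v$ with $\max_h\|v_h\|\le\bar v$.

*Proof.* Take a net of the allowed coefficient sequences with mesh $n^{-b}$ in each coordinate, where $b$ is a large constant. Its size $N$ satisfies $\log N\lesssim H\log n$. Run Algorithm 1 for each net point on half of the data, and select among the results by the minimum-distance method on the other half. The selected law has expected total variation error at most three times that of the best candidate, plus $C\sqrt{\log N/n}$ [18, Chapters 6–7].

We may assume that $n$ is large and $\Lambda\le n$. By (1) and (3), $H\lesssim\Lambda^q$. Since $q<2a<1$, the selection term is $O((\Lambda/n)^a)$.

Write $Y=\mathbf T_vX$, where $\mathbf T_v$ is banded and unit lower triangular. The entries of $\mathbf T_v^{-1}$ are impulse responses. They are $O(n)$, because ${\rm diam}(K_h)\lesssim V_h\le n$. Hence $\|\mathbf T_v^{-1}\|\lesssim n^2$. For the nearest net point $v'$, the Neumann series gives $\|\mathbf T_{v'}^{-1}-\mathbf T_v^{-1}\|\lesssim n^{4-b}$. By (1), $K_h(v')\subset2K_h(v)$ for $h>p$, so $\Lambda(v')\le2^p\Lambda(v)$.

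Let $\mu'$ have kernels $f_h(z,x-v_h'^\top z)$. It belongs to $\mathcal P_s(v')$ after $B$ is enlarged by a fixed factor, which we allow for when running the algorithm. With $\beta_0=\min(\beta,1)$, smoothness and the envelope give
$$\int|f_h(z,y+\delta)-f_h(z,y)|\,dy\lesssim|\delta|^{\beta_0/2}\int\sqrt{f_h(z,y)}\,dy\lesssim|\delta|^{\beta_0/2}.$$
Since $\mathbb E\|Z_h\|\lesssim n^2$, the chain rule yields ${\rm TV}(\mu,\mu')\lesssim Hn^{(2-b)\beta_0/2}\lesssim n^{-2}$ for large $b$. We may thus treat the sample as drawn from $\mu'$, at a cost of $O(1/n)$. By Theorem 4.1, the candidate for $v'$ has risk $O((\Lambda/n)^a)$. ∎
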